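# Antithetic Gibbs Samplers on Curved Ridges: Quadratic Speed-Up and a Parity Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth densities, in a fixed dimension, which concentrate within distance $\epsilon$ of a connected, non-degenerate ridge. The ridge may be curved, and no convexity is assumed. Suppose each coordinate is identified by the others along the ridge. Then the Gibbs sampler needs order $\epsilon^{-2}$ updates from a warm start, and every schedule of target-preserving single-coordinate updates needs at least order $\epsilon^{-1}$. We prove that order $\epsilon^{-1}$ is attained on every such ridge by alternating Gibbs sweeps with a random number of antithetic sweeps through a random subset of the coordinates. The customary algorithm, which sweeps through all the coordinates, is governed by a skew form on the ridge. It attains order $\epsilon^{-1}$ if this form vanishes, and needs order $\epsilon^{-2}$ if the form is non-degenerate at even one point. For ridges of codimension one, with the scan order redrawn after each Gibbs sweep, it is accelerated if and only if the number of coordinates is even.

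## 1. Introduction.

Consider a Gibbs sampler for a density on $\mathbf R^d$ of the form

$$\pi(x)=Z^{-1}\exp\big(-U(x)/\epsilon^2-V(x)\big),\tag{1}$$

where $\epsilon$ is small and $U\ge0$ vanishes on a manifold $M$, the *ridge*. Such densities arise when precise data identify only some functions of the parameters. The sampler moves along $M$ by a random walk with steps of size $\epsilon$. Two devices might speed it up:

1. *Antithetic updates.* Each coordinate is reflected to the other side of its conditional distribution instead of being redrawn. This is also called overrelaxation (Adler, 1981; Creutz, 1987; Brown and Woch, 1987; Green and Han, 1992).

2. *Random timing.* The antithetic chain is run for a random number of iterations, to remove its near-periodicity.

Rosenthal (2003) showed that, for reversible chains, random timing turns small asymptotic variance into fast convergence. He closed by suggesting that one might obtain an excellent sampler by applying the two devices in succession to a given chain. We ask when this works for (1), and how much it gains.

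For Gaussian lattice fields the combination is known as hybrid overrelaxation, and it gives a quadratic speed-up (Wolff, 1992; Kennedy, 1993). Gaussian analyses of this kind rest on linear iterations (Young, 1971; Fox and Parker, 2017). Neal (1995) explained the speed-up on a narrow bivariate ridge. He warned that rejections might destroy it for non-Gaussian targets, and noted that it was not understood when overrelaxation helps.

There is related work on other algorithms. Beskos et al. (2018) obtained the time scale $\epsilon^{-2}$ for random-walk Metropolis with steps of size $\epsilon$ on flat ridges, and left curved ridges as a conjecture. Bierkens, Kamatani and Roberts (2023) found the costs $\epsilon^{-1}$ and $\epsilon^{-2}$ for piecewise deterministic samplers on Gaussian ridges. Recent acceleration results concern conditionally conjugate models (arXiv:2612.45195) and randomized Hamiltonian Monte Carlo (Bou-Rabee, 2026). We know of no earlier convergence rates for overrelaxation on curved ridges.

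We show that, under the regularity and identifiability conditions (A1) and (A2) below, Rosenthal's suggestion can always be carried out. It reduces the cost from a warm start from order $\epsilon^{-2}$ to the optimal order $\epsilon^{-1}$ (Corollary 6). Under a further global condition it gives a spectral gap which is uniform in $\epsilon$ (Theorem 4). However, the scans must be chosen correctly. The customary scan through all the coordinates generically gives no improvement in order when the ridge has even dimension (Theorem 7 and Corollary 9). Throughout, $d$, $U$ and $V$ are fixed, and constants depend on them.

## 2. Two very simple examples.

Let $d=2$, $U=\frac12(x_1-x_2)^2$ and $V=\frac12(x_1+x_2)^2$. Reflect $x_1$, and then $x_2$, about its conditional mean. In standardised coordinates this sweep is a rotation through the angle $4\arctan\epsilon$, so the chain crosses the ridge in order $1/\epsilon$ sweeps.

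If this angle is $1/n$ of a full turn, then $n$ sweeps do nothing at all. A binomial number of sweeps with mean $n$ helps little, since its spread is only of order $\sqrt n$. We shall therefore use a geometric number.

Now let $d=3$ and $U=\frac12\Phi^2$, with $\Phi=x_1+x_2+x_3$, and ignore $V$. Reflecting $x_i$ subtracts $2\Phi$ from it and changes the sign of $\Phi$. A sweep through all three coordinates therefore reverses $\Phi$, and the next sweep undoes the first. On the other hand, sweeps through $x_1$ and $x_2$ alone preserve $\Phi$, and move steadily in the direction $(-1,1,0)$. Thus it can be much better to leave a coordinate out.

## 3. Ridges and reflections.

Let $U\geq 0$ and $V$ be smooth, with $\int e^{-U-V}<\infty$. Write $A(m)$ for the Hessian of $U$ at $m$, and $x_{-i}$ for $x$ without its $i$th coordinate. We assume the following unless we say otherwise.

**(A1)** $M=\{U=0\}$ is a connected embedded submanifold of dimension $r$, where $1\le r<d$, and $\ker A(m)=T_mM$ for all $m\in M$. Also $\lim_{L\to\infty}\limsup_{\epsilon\to0}\pi(|x|>L)=0$.

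**(A2)** For all $m\in M$ and all $i$, we have $A_{ii}(m)>0$, and every sequence with $U(x^n)\to0$ and $x^n_{-i}\to m_{-i}$ converges to $m$.

Condition (A2) says that each coordinate is identified once the others are known. Theorem 5(b) removes it for the upper bounds. We put $q=d-r$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$.

For a kernel $P$ preserving $\pi$, let

$$err(P)=\sup_{\nu\le2\pi}\|\nu P-\pi\|_{TV},$$

the supremum being over probability measures. If $\nu\le L\pi$ (a *warm start*), then considering $\pi+(\nu-\pi)/L$ shows that $\|\nu P-\pi\|_{TV}\le L\,err(P)$.

A *schedule* is a finite sequence of updates, possibly random but independent of the chain. Its *cost* is its expected length. Let $E_i$ be the Gibbs update of coordinate $i$, and let $G=E_1\cdots E_d$. All proofs are deferred to the Appendix.

**Proposition 1.** *There are $c,\eta_0>0$ such that, for all small $\epsilon$, each of the following has $err\ge\eta_0$:*

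*(a) any schedule of cost at most $c\epsilon^{-1}$, whose updates each preserve $\pi$ and alter one specified coordinate;*

*(b) any schedule of Gibbs updates of cost at most $c\epsilon^{-2}$.*

We next define the antithetic updates. By (A2) and the implicit function theorem, each $m\in M$ lies in a bounded open box $\{x_{-i}\in O,\ x_i\in I\}$ with these properties:

- $\partial_i^2U\ge c>0$ on the box;
- $U$ is bounded away from zero on $\{x_{-i}\in O,\ x_i\notin I\}$;
- for $x_{-i}\in O$, the function $x_i\mapsto U(x)$ has a unique minimiser $\hat x_i(x_{-i})\in I$, which is smooth.

Let $x_i^*(x_{-i})$ be any measurable function which equals $\hat x_i+O(\epsilon^2)$ uniformly near each point of $M$. It could be $\hat x_i$ itself, or the nearby mode of the conditional density. The kernel $R_i$ proposes to replace $x_i$ by $2x_i^*-x_i$, and accepts by the Metropolis rule. This is the reversible update of Creutz (1987) and Brown and Woch (1987).

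The map $\tau_i$ which replaces $x_i$ by $2\hat x_i-x_i$ fixes $M$ pointwise. Its derivative at $m\in M$ is

$$\rho_i u=u-2\,\frac{(Au)_i}{A_{ii}}\,e_i,\qquad A=A(m).$$

This is an involution which fixes $T_mM$ pointwise and preserves the form $u^TAu$.

A *scan* is a finite list $w=(i_1,\dots,i_k)$ of coordinates. Its kernel and its linearisation are

$$S_w=R_{i_1}\cdots R_{i_k},\qquad \Gamma_w(m)=\rho_{i_k}\cdots\rho_{i_1}.$$

If $a=(\Gamma_w-I)b$ is tangent to $M$, then $\Gamma_w^nb=b+na$. So these vectors $a$ are the directions in which the scan can travel steadily.

A scan is *full* if it lists each coordinate exactly once. For a full scan, let $N_w$ be the skew matrix whose $(i,j)$ entry is $A_{ij}$ whenever $j$ precedes $i$. Define a skew form on $T_mM$ by

$$\omega_w(a,a')=a^TN_wa'.$$

**Proposition 2.** *For a full scan $w$, the range of $\Gamma_w-I$ has dimension $q$, and it meets $T_mM$ exactly in $\ker\omega_w$. Every smooth vector field with values in $\ker\omega_w$ equals $(\Gamma_w-I)b$ for a smooth field $b$.*

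## 4. Modifications which attain the optimal rate.

Let $\mu\{k\}=\epsilon(1+\epsilon)^{-k-1}$ for $k\ge0$. This is the geometric distribution with mean $1/\epsilon$. Following Rosenthal (2003), write $S^\mu=\sum_k\mu\{k\}S^k$. For a finite family $\mathcal W$ of scans, define

$$K=\Big(\frac1{|\mathcal W|}\sum_{w\in\mathcal W}S_w^\mu\Big)G.$$

One step of $K$ picks a scan, repeats it a geometric number of times, and ends with a Gibbs sweep. Its cost is of order $1/\epsilon$.

Call $\mathcal W$ *spanning* if, near each point of $M$, there are scans $w_1,\dots,w_r\in\mathcal W$ (repeats allowed) and smooth $\mathbf R^d$-valued fields $b_1,\dots,b_r$ such that the vectors $(\Gamma_{w_k}-I)b_k$ form a basis of the tangent space at every point.

**Theorem 3.** *Let $\mathcal W$ be spanning. For every $\eta>0$ there is an integer $n$, not depending on $\epsilon$, such that $err(K^n)\le\eta$ for all small $\epsilon$.*

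For a spectral gap we must also exclude traps away from the ridge. The following condition does so, and implies that $M$ is compact.

**(A3)** The Hessians of $U$ and $V$ are bounded, and $|\nabla U|\ge c(1+|\nabla V|)$ outside a compact set, for some $c>0$. At every critical point of $U$ outside $M$, the Hessian of $U$ has a negative eigenvalue.

**Theorem 4.** *Let $\mathcal W$ be spanning, and assume (A3) as well. Then there is $c>0$ such that, for all small $\epsilon$,*

$$\|Kf\|\le(1-c)\|f\|\qquad\text{whenever }\pi(f)=0.$$

It follows that $\|\nu K^n-\pi\|_{TV}\le\|d\nu/d\pi\|(1-c)^n$. Summing covariances, every $f\in L^2(\pi)$ has asymptotic variance at most $(2/c)\mathbf{Var}_\pi(f)$ under $K$. So $K$ is good in both of Rosenthal's senses, uniformly in $\epsilon$.

A spanning family can be chosen with no knowledge of the ridge.

**Theorem 5.** *(a) The family of all non-empty increasing subsequences of $(1,\dots,d)$ is spanning.*

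*(b) Assume only (A1). Adjoin $z\sim N(x,\epsilon^2I)$, that is, replace $U$ by $U(x)+\frac12|x-z|^2$ on $\mathbf R^{2d}$. The new target satisfies (A1) and (A2), and it satisfies (A3) if the old one does. For it, the single scan*

$$(z_1,\dots,z_d,\ x_1,\dots,x_d,\ z_1,\dots,z_d,\ x_d,\dots,x_1)$$

*is spanning.*

The Gaussian auxiliary variable in (b) is familiar from the proximal sampler (Lee, Shen and Tian, 2021).

**Corollary 6.** *Let $K$ use the family in Theorem 5(a), and fix a sufficiently small $\eta>0$. As $\epsilon\to0$, the cost of reaching $err\le\eta$ is of exact order $\epsilon^{-2}$ for the Gibbs sampler $G$, and of exact order $\epsilon^{-1}$ for $K$.*

## 5. An obstruction for full scans.

Hybrid overrelaxation is ordinarily run with full scans. The next result shows that it may then fail, however the numbers of sweeps are tuned.

**Theorem 7.** *Let $\mathcal W$ be a family of full scans. Suppose that, at some one point $m_0\in M$, the form $\omega_w$ is non-degenerate for every $w\in\mathcal W$. Then there are $c,\eta_0>0$ such that the following holds for all small $\epsilon$. Any schedule made up of blocks $S_w^kG$, where $w\in\mathcal W$ and $k\ge0$ may vary from block to block, has $err\ge\eta_0$ if its cost is at most $c\epsilon^{-2}$.*

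Together, Theorems 3 and 7 settle several cases completely.

**Corollary 8.** *Let $r=d-1$, and let $\mathcal W$ consist of all full scans. If $d$ is even, then $\mathcal W$ is spanning, so cost of order $\epsilon^{-1}$ suffices. If $d$ is odd, then Theorem 7 applies, so cost of order $\epsilon^{-2}$ is necessary.*

**Corollary 9.** *(a) If $w$ is full and $\omega_w\equiv0$, then $\{w\}$ is spanning. This always holds when $r=1$.*

*(b) If $r=2$ and $w$ is full, then either $\omega_w\equiv0$ or Theorem 7 applies to $\{w\}$.*

*(c) Let $r$ be even. For Lebesgue-almost every $q\times d$ matrix $J$, if $A(m_0)=J^TJ$ at some $m_0\in M$, then Theorem 7 applies to the family of all full scans.*

When $U=\frac12|\Phi|^2$ with $\Phi:\mathbf R^d\to\mathbf R^q$, the matrix $J$ in (c) can be taken to be the Jacobian of $\Phi$ at $m_0$.

## 6. Examples.

**Example 1.** *One nonlinear observation.*

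Give $x\in\mathbf R^d$, $d\ge2$, a standard normal prior, and suppose that $\Phi(x)+N(0,\epsilon^2)$ is observed to equal zero. Let $\Phi$ be smooth, with $|\partial_i\Phi|\ge c>0$ for all $i$. Then $U=\frac12\Phi^2$, the ridge is a graph over $x_{-d}$, and (A2) is immediate. Since $\int e^{-U/\epsilon^2}dx_d\le C\epsilon$ and $Z\ge c'\epsilon$, the marginal density of $x_{-d}$ is at most a constant times its prior density. Also $U\to0$ in probability, so (A1) holds.

By Corollary 8, full scans in random order give the quadratic speed-up with $2,4,6,\dots$ parameters, and no improvement in order with $3,5,7,\dots$ parameters. Random subsets give the speed-up for every $d$.

**Example 2.** *A banana.*

Let $U=\frac12(x_2-x_1^2)^2$ and $V=\frac12x_1^2$. Here (A1) holds, but (A2) fails since $x_2$ does not determine the sign of $x_1$. Theorems 3 and 5(b) still give cost $O(1/\epsilon)$.

**Example 3.** *A thin shell.*

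Let $d\ge2$, $U=(\sqrt{1+|x|^2}-2)^2$ and $V=0$. The ridge is a sphere, so the target is far from log-concave. The only other critical point is the origin, where the Hessian is $-2I$. Thus (A1) and (A3) hold, and the sampler of Theorem 5(b) has a uniform spectral gap.

**Example 4.** *Two colours.*

Suppose the coordinates split into two groups so that, along $M$,

$$A=\begin{pmatrix}D_1&B\\B^T&D_2\end{pmatrix}$$

with $D_1,D_2$ diagonal. Scan the first group and then the second. Tangent vectors satisfy $Ba_2=-D_1a_1$, so $\omega_w(a,a')=a_2^TB^Ta_1'-a_1^TBa_2'=0$. Hence the red-black ordering of Young (1971) remains effective on curved ridges.

## 7. Discussion and Conclusion.

On the ridges considered here, antithetic updates with random timing attain the best order available to single-coordinate updates. Rejections have probability $O(\epsilon)$ per update, and this turns out to be harmless. The real danger is the cancellation seen in Section 2, which $\omega_w$ detects from the Hessian at a single point. The analysis thus supports the usual full scan when the ridge is a curve or has two colours, and one of the schemes of Theorem 5 otherwise.

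The results have limitations. The upper bounds use compactness, so their constants are not explicit. For Theorem 5(a) they may grow exponentially with $d$. Theorem 7 concerns reflections and Gibbs sweeps, and we have not treated partial overrelaxation. Finally, we have not determined the cost for full scans whose kernels $\ker\omega_w$ are non-zero but fail to span.

## Appendix: Proofs of Theoretical Results

Throughout, $\epsilon$ is small, and $c,C$ are positive constants not depending on it. We first record three facts.

Let $s(x)$ be the distance from $x$ to $M$. By (A1), $U$ is comparable to $s^2$ on compact sets. Integrating across the ridge gives $Z\ge c\epsilon^q$, and the last part of (A1) gives $Z\le C\epsilon^q$. Hence

$$\int_{|x|\le L}s^k\,d\pi\le C_{k,L}\,\epsilon^k.\tag{2}$$

Also, each open set meeting $M$ has probability bounded below. For $u>0$, the probability $\pi(U\ge u)\le CZ^{-1}e^{-u(\epsilon^{-2}-1)}$ is exponentially small. The *tubes* $\mathcal T_L=\{|x|\le L,\ s(x)\le L\epsilon\}$ satisfy

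$$\lim_{L\to\infty}\limsup_{\epsilon\to0}\pi(\mathcal T_L^c)=0.\tag{3}$$

Second, uniformly near each point of $M$,

$$R_i\text{ proposes }\tau_i(x)+O(\epsilon^2),\text{ and rejects with probability }O\big((s+\epsilon)^3/\epsilon^2\big).\tag{4}$$

Indeed, $x_i-\hat x_i=O(s)$, so expanding about $\hat x_i$ gives $U(\tau_ix)-U(x)=O(s^3)$. The error in the centre changes $U$ by a further $O(\epsilon^2(s+\epsilon^2))$, and the whole move changes $V$ by $O(s+\epsilon^2)$.

Third, each $E_i$ is an orthogonal projection. So the squared norms of the $d$ successive increments leading from $f$ to $Gf$ add up to $\|f\|^2-\|Gf\|^2$. The range of each $E_i$ is visited on the way, and therefore

$$\|f-Gf\|,\ \ \|f-E_if\|,\ \ \|Gf-E_iGf\|\ \le\ \sqrt d\,\big(\|f\|^2-\|Gf\|^2\big)^{1/2}.\tag{5}$$

The same holds for the adjoint $G^*$.

**Proof of Proposition 1.** Fix $m_0\in M$. If $F$ is smooth and supported close enough to $m_0$, then

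$$\|F-E_iF\|\le C\epsilon.\tag{6}$$

To see this, use the box of Section 3. Let $F^{(i)}(x)=F(x_{-i},\hat x_i)$ for $x_{-i}\in O$, and $F^{(i)}=0$ otherwise. On the box, $|F-F^{(i)}|^2\le C|x_i-\hat x_i|^2\le CU$. Off the box, the difference is bounded and is non-zero only where $U$ is bounded below. So $\|F-F^{(i)}\|\le C\epsilon$ by (2). Since $F^{(i)}$ depends only on $x_{-i}$, (6) follows.

Take such an $F$ with $0\le F\le1$, non-constant on $M$. Then $\mathbf{Var}_\pi(F)\ge2\eta_0$ for some $\eta_0>0$. Let $\nu$ have density $h_0=1+F-\pi(F)\le2$ with respect to $\pi$. Since $\nu(F)-\pi(F)=\mathbf{Var}_\pi(F)$,

$$err(P)\ge2\eta_0-|\nu PF-\nu F|.\tag{7}$$

An update $P_1$ as in (a) fixes $E_iF$, so $\|P_1F-F\|\le2\|F-E_iF\|\le C\epsilon$. Hence $n$ such updates give $|\nu PF-\nu F|\le Cn\epsilon$.

In (b), let $h_j=E_{i_j}h_{j-1}$ be the successive densities. Then

$$|\langle h_j-h_{j-1},F\rangle|=|\langle h_j-h_{j-1},F-E_{i_j}F\rangle|\le C\epsilon\|h_j-h_{j-1}\|.\tag{8}$$

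Since $\sum_j\|h_j-h_{j-1}\|^2\le4$, after $n$ updates we have $|\nu PF-\nu F|\le C\epsilon\sqrt n$.

Both bounds are concave in $n$, so they hold for random schedules with $n$ replaced by the cost. Now apply (7). ■

**Proof of Proposition 2.** Write $N=N_w$ and $u'=\Gamma_wu$. The update of coordinate $i$ reads

$$A_{ii}(u_i'+u_i)+2\sum_{j\text{ before }i}A_{ij}u_j'+2\sum_{j\text{ after }i}A_{ij}u_j=0.$$

That is, $(A+N)u'+(A-N)u=0$, or

$$(A+N)(\Gamma_w-I)=-2A.$$

The matrix $A+N$ is triangular in the order $w$, with positive diagonal, so it is invertible. Thus $\Gamma_w-I$ has rank $q$. A vector $a\in\ker A$ lies in its range exactly when $Na\in\operatorname{range}A=(\ker A)^\perp$, that is, when $a\in\ker\omega_w$. We may then take $b=-\frac12A^+Na$. The pseudo-inverse $A^+$ is smooth because $A$ has constant rank. ■

The upper bounds rest on two lemmas.

**Lemma 10.** *Let $D$ be a set, depending on $\epsilon$, such that $\pi(x+\epsilon v)\ge c\,\pi(x)$ for $x\in D$ and $|v|\le L$. Then for $|v|\le L$,*

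$$\big\|\big(f(\cdot+\epsilon v)-f\big)\mathbf 1_D\big\|\le C\sum_i\|f-E_if\|.$$

**Proof.** Pass from $x$ to $x+\epsilon v$ one coordinate at a time. At the $i$th step, $f$ and $f-E_if$ have the same increment. By hypothesis, each of the two translates of $f-E_if$ involved has norm at most $C\|f-E_if\|$ on $D$. ■

Every tube satisfies this hypothesis, for every $L$.

**Lemma 11.** *Let $\mathcal W$ be spanning. Let $\epsilon\to0$ along a sequence, and let $f=f_\epsilon$ satisfy*

$$\|f\|\le1,\qquad\|f-E_if\|\to0\ \text{ for all }i,\qquad\|f-S_w^\mu f\|\to0\ \text{ for all }w\in\mathcal W.\tag{9}$$

*Then there are a subsequence and a constant $\ell$ such that $\|(f-\ell)\mathbf 1_{\mathcal T_L}\|\to0$ for every $L$.*

The proof tests $f$ against a momentum multiplied by the solution of a divergence equation. This idea comes from the theory of kinetic equations and lifts (Dolbeault, Mouhot and Schmeiser, 2015; Cao, Lu and Wang, 2023; Eberle and Lörler, 2024). Our chain has no momentum variable, so we build one from the displacement off the ridge.

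**Proof.** *Step 1: reduction to a function on the ridge.* Fix a point of $M$, and a set $B$ of $q$ coordinates such that $H=A_{BB}$ is positive definite there. Write $x=(y,x_B)$ with $y\in\mathbf R^r$. Locally, $M$ is a graph $m(y)=(y,\gamma(y))$. Choose small concentric open balls $Q_0\Subset Q\Subset Q'$ about the point, such that the graph and the spanning fields are defined, and $H$ is positive definite, on a neighbourhood of $\overline{Q'}$.

Use the coordinates $(y,\xi)$ given by $x=m(y)+\epsilon(0,\xi)$. For $y\in Q'$ and bounded $\xi$, their density under $\pi$ is

$$\epsilon^qZ^{-1}e^{-V(m(y))}e^{-\xi^TH(y)\xi/2}\,(1+O(\epsilon)),\tag{10}$$

which is bounded above and below. Let $\bar f(y)$ be the Lebesgue average of $f(y,\xi)$ over $|\xi|\le1$. It is bounded in $L^2(Q')$. Below, $\|\cdot\|_2$ and Sobolev norms refer to Lebesgue measure in $y$.

The point with coordinates $(y+\epsilon t,\xi')$ is $x+\epsilon v$, where

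$$v=\big(t,\ \xi'-\xi+\epsilon^{-1}(\gamma(y+\epsilon t)-\gamma(y))\big).$$

For fixed $x$, the map $(t,\xi')\mapsto v$ has unit Jacobian, and $v$ is bounded when $t,\xi,\xi'$ are. Integrating the square of the bound in Lemma 10 over $v$, and using Jensen's inequality in $\xi'$, gives for each $L\ge1$

$$\int_Q\int_{|\xi|\le L}\int_{|t|\le L}|\bar f(y+\epsilon t)-f(y,\xi)|^2\,dt\,d\xi\,dy\to0.$$

Jensen's inequality in $\xi$, and then the triangle inequality, now give

$$\int_Q\int_{|t|\le L}|\bar f(y+\epsilon t)-\bar f(y)|^2\,dt\,dy\to0,\qquad\int_Q\int_{|\xi|\le L}|f-\bar f|^2\,d\xi\,dy\to0.\tag{11}$$

*Step 2: an almost conserved momentum.* Take one of the spanning scans $w$, with its field $b$. Write $S=S_w$, $\Gamma=\Gamma_w$ and $a=(\Gamma-I)b$, where matrices and fields are evaluated at $m(y)$. Fix a smooth, compactly supported $\theta\ge0$ on $\mathbf R$ with $\theta(0)>0$, and set

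$$\Psi_y(u)=(b^TAu)\,\theta(u^TAu),\qquad\psi(y,\xi)=\Psi_y\big((0,\xi)\big).$$

Adding a tangent vector to $u$ does not change $\Psi_y(u)$. Also $\Psi_y(\Gamma^{-1}u)=\Psi_y(u)$, since $\Gamma$ preserves the form $A$ and $A\Gamma b=A(b+a)=Ab$.

For $\chi\in C_c^\infty(Q_0)$, let $g=\chi(y)\psi(y,\xi)$. By (4), a scan started in a tube moves a distance $O(\epsilon)$. So for some fixed $L$, the scan $S$ started in the support of $g$ stays in $\Omega=\{y\in Q,\ |\xi|\le L\}$. By duality, $S^*g$ vanishes almost everywhere outside $\Omega$.

The adjoint $S^*$ is the reversed scan, whose linearisation is $\Gamma^{-1}$. Start it at $m(y)+\epsilon u\in\Omega$, where $u=(0,\xi)$. By (4), it ends at

$$m(y)+\epsilon(\Gamma^{-1}u+\zeta),\qquad|\zeta|\le C,\quad\mathbf E|\zeta|\le C\epsilon.$$

Indeed, $\zeta=O(\epsilon)$ unless there is a rejection, which has probability $O(\epsilon)$.

Let $(y',\xi')$ be the coordinates of the end point. Then $y'=y+\epsilon(\Gamma^{-1}u+\zeta)_y$, where the subscript selects the $y$-components. Also $(0,\xi')$ differs from $\Gamma^{-1}u+\zeta$ by $(m(y')-m(y))/\epsilon$, which is a tangent vector plus $O(\epsilon)$. The two invariances of $\Psi_y$ therefore give

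$$\psi(y',\xi')=\psi(y,\xi)+O(\epsilon+|\zeta|).$$

Expanding $\chi(y')$ about $y$ and taking expectations, we find on $\Omega$ that

$$\epsilon^{-1}(S^*g-g)=\psi\;\nabla\chi\cdot(\Gamma^{-1}u)_y+O\big(|\chi(y)|+\epsilon\chi^\sharp(y)\big).\tag{12}$$

Here $\chi^\sharp(y)$ is the supremum of $|\nabla\chi|+|\nabla^2\chi|$ within distance $C\epsilon$ of $y$. Sobolev's inequality on balls of radius $C\epsilon$, integrated over their centres, gives

$$\epsilon\|\chi^\sharp\|_2\le C\mathcal N(\chi),\qquad\text{where}\quad\mathcal N(\chi)=\sum_{j=1}^{r+1}\epsilon^j\|\chi\|_{H^{j+1}}.$$

*Step 3: an inequality for $\bar f$.* Let $f_w=S^\mu f$. Since $S^\mu=\epsilon((1+\epsilon)I-S)^{-1}$,

$$(I-S)f_w=\epsilon(f-f_w).\tag{13}$$

So by (9), for any fixed real $\ell$,

$$\langle f_w-\ell,\ \epsilon^{-1}(S^*g-g)\rangle=\langle f_w-f,\,g\rangle=o(1)\|\chi\|_2.$$

Insert (12) on the left. By (9) and (11), replacing $f_w$ by $\bar f$ causes an error $o(1)(\|\chi\|_{H^1}+\mathcal N(\chi))$. In the main term we may likewise drop the $O(\epsilon)$ from (10), and then integrate out $\xi$ as follows.

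Write $b$ as $(0,\beta)$ plus a tangent vector, so that $\psi=(\beta^TH\xi)\,\theta(\xi^TH\xi)$. Rotational symmetry in $H^{1/2}\xi$ gives

$$\int\xi\,\psi\,e^{-\xi^TH\xi/2}d\xi=c_0(\det H)^{-1/2}\beta,\qquad c_0>0.$$

Since $\Gamma^{-1}$ fixes tangent vectors, $(\Gamma^{-1}(0,\beta))_y=((\Gamma^{-1}-I)b)_y=-a_y$. Thus, with $\alpha=e^{-V}(\det H)^{-1/2}a_y$,

$$\Big|\int(\bar f-\ell)\,\alpha\cdot\nabla\chi\Big|\le C\int|\bar f-\ell|\,|\chi|+o(1)\|\chi\|_{H^1}+C(1+|\ell|)\mathcal N(\chi).$$

The $r$ spanning fields yield a smooth basis $\alpha_1,\dots,\alpha_r$ of $\mathbf R^r$. Any $v\in C_c^\infty(Q_0;\mathbf R^r)$ can be written as $\sum_k\chi_k\alpha_k$, and then $\operatorname{div}v=\sum_k\alpha_k\cdot\nabla\chi_k+O(|v|)$. Summing over $k$,

$$\Big|\int\bar f\operatorname{div}v\Big|\le C\int|\bar f-\ell|\,|v|+o(1)\|v\|_{H^1}+C(1+|\ell|)\mathcal N(v).\tag{14}$$

Here $C$ does not depend on $v$ or $\ell$, and the $o(1)$ is uniform in $v$.

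*Step 4: strong convergence.* Pass to a subsequence along which $\bar f\to\phi$ weakly in $L^2(Q)$. Fix $\sigma\in C_c^\infty(Q_0)$, and put $h=\sigma(\bar f-\phi)$. Then $h\to0$ weakly, so $\|h\|_{H^{-1}}\to0$ by Rellich's theorem.

Fix $\Lambda\ge1$, and let $\tilde h$ be a standard mollification of $h$ at scale $\Lambda\epsilon$. By (11) and the $L^2$-continuity of translations of $\phi$, we have $\|\tilde h-h\|_2\to0$. With $\Delta$ the Laplacian on $\mathbf R^r$, set

$$p=(1-\Delta)^{-1}\tilde h,\qquad v=\sigma\nabla p.$$

Then $\|p\|_{H^1}\to0$. Hence $\|v\|_2\to0$, and $\operatorname{div}v=-\sigma h+o(1)$ in $L^2$. It follows that

$$\int\bar f\operatorname{div}v=-\int(h+\sigma\phi)h+o(1)=-\|h\|_2^2+o(1).$$

Also $\|v\|_{H^{j+1}}\le C\|\tilde h\|_{H^j}\le C(\Lambda\epsilon)^{-j}$ for $0\le j\le r+1$, with $C$ independent of $\Lambda$. So $\|v\|_{H^1}\le C$ and $\mathcal N(v)\le C/\Lambda$.

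Now (14) with $\ell=0$ gives $\limsup\|h\|_2^2\le C/\Lambda$. Since $\Lambda$ and $\sigma$ are arbitrary, $\bar f\to\phi$ strongly in $L^2_{\rm loc}(Q_0)$.

*Step 5: the limit is constant.* For fixed $v$, letting $\epsilon\to0$ in (14) now gives

$$\Big|\int\phi\operatorname{div}v\Big|\le C\int|\phi-\ell|\,|v|.$$

So $\phi$ has a weak gradient in $L^2(Q_0)$, and $|\nabla\phi|\le C|\phi-\ell|$ almost everywhere. This holds simultaneously for all rational $\ell$, with the same $C$. Therefore $\nabla\phi=0$, and $\phi$ is constant on $Q_0$. By (11), $f$ approaches this constant in $L^2(\pi)$ on every set where $\xi$ is bounded and $y$ lies in a compact subset of $Q_0$.

Cover $M$ by countably many such patches, and take a diagonal subsequence. The constants of overlapping patches agree, since the part of a tube over an open subset of the overlap has probability bounded below. As $M$ is connected, all the constants are equal. For small $\epsilon$, each $\mathcal T_L$ is covered by finitely many sets of the above kind, and the lemma follows. ■

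**Proof of Theorem 3.** Since $S_w$ is a contraction, (13) gives $\langle f_w,f-f_w\rangle\ge0$ for every $f$. Hence $\|S_w^\mu f\|^2\le\|f\|^2-\|f-S_w^\mu f\|^2$. By convexity,

$$\|Kf\|^2\le\|Gf\|^2-\frac1{|\mathcal W|}\sum_w\|Gf-S_w^\mu Gf\|^2.$$

Together with (5), this shows that

$$\|f\|\le1\ \text{ and }\ \|f\|^2-\|Kf\|^2\to0\quad\text{imply (9).}\tag{15}$$

Given $\eta$, we claim that there is $\lambda>0$ such that, for all small $\epsilon$ and all $|f|\le1$,

$$\|f\|^2-\|Kf\|^2\le\lambda\quad\text{implies}\quad\|f-\pi(f)\|\le\eta.$$

Otherwise there is a sequence of counterexamples with $\epsilon,\lambda\to0$. By (15), Lemma 11, (3) and boundedness, $\|f-\ell\|\to0$ along a subsequence. This is a contradiction.

Let $n=\lceil1/\lambda\rceil$ and $|f|\le1$. For some $j<n$ we have $\|K^jf\|^2-\|K^{j+1}f\|^2\le\lambda$. Therefore

$$\|K^nf-\pi(f)\|\le\|K^jf-\pi(f)\|\le\eta.$$

If $\nu\le2\pi$, then $|d\nu/d\pi-1|\le1$, so $|\nu K^nf-\pi(f)|\le\eta$. ■

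**Proof of Theorem 4.** If the theorem fails, there is a sequence with $\epsilon\to0$, $\pi(f)=0$, $\|f\|=1$ and $\|Kf\|\to1$. It satisfies (9), by (15). It suffices to prove that

$$\lim_{L\to\infty}\limsup_{\epsilon\to0}\|f\mathbf 1_{\mathcal T_L^c}\|=0.\tag{16}$$

For then Lemma 11 and (3) give $\|f-\ell\|\to0$ along a subsequence, whereas $\|f-\ell\|\ge1$.

Put $W=U+\epsilon^2V$ and $D_L=\{\max_i|\partial_iW|\le L\epsilon\}$. The Hessian of $W$ is bounded, so integration by parts in $x_i$ (with a cutoff) gives $E_i[(\partial_iW)^2]\le C\epsilon^2$. Thus $\{|\partial_iW|>L\epsilon\}$ has conditional probability at most $C/L^2$ given $x_{-i}$. Writing $f=(f-E_if)+E_if$ on this set, and summing over $i$,

$$\|f\mathbf 1_{D_L^c}\|\le o(1)+C/L.\tag{17}$$

By (A3), the critical set of $U$ is compact, and $D_L$ eventually lies in any given neighbourhood of it. Near $M$ we have $|\nabla U|\ge c\,s$. So the part of $D_L$ near $M$ lies in a tube, and the other critical points form a compact set.

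Each of these other points has a neighbourhood $O$, with a unit vector $v$ and $\lambda>0$, such that $v^T\nabla^2W\,v\le-2\lambda$ near $\overline O$ for small $\epsilon$. For fixed $t>0$ and small $\epsilon$, Taylor's theorem gives

$$\pi(x+t\epsilon v)\ge e^{\lambda t^2-Lt\sqrt d}\,\pi(x),\qquad x\in D_L\cap O.$$

Lemma 10 applies to $D_L$, because the Hessian of $W$ is bounded. Replacing $f$ by its translate therefore gives

$$\|f\mathbf 1_{D_L\cap O}\|\le o(1)+e^{(Lt\sqrt d-\lambda t^2)/2}.$$

As $t$ is arbitrary, the left side tends to zero. Finitely many sets $O$ cover the other critical points, so (17) implies (16). ■

**Proof of Theorem 5.** (a) Near a given point of $M$, choose $B$ with $|B|=q$ and $A_{BB}$ positive definite. For $j\notin B$, let $B_j=B\cup\{j\}$. The principal submatrix of $A$ on $B_j$ has rank $q$. Its kernel is spanned by a smooth vector $a^j$, supported on $B_j$, with $j$th entry $1$. Since $A$ is positive semi-definite, $Aa^j=0$. So the $r$ vectors $a^j$ form a basis of the tangent space.

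Let $w$ list $B_j$. On vectors supported on $B_j$, the matrix $\Gamma_w$ acts as a full scan for this submatrix. The proof of Proposition 2 applies to the submatrix, and any skew form on a line is zero. Hence $a^j=(\Gamma_w-I)b^j$ with $b^j$ smooth.

(b) The new ridge is $\{(m,m):m\in M\}$, and the new Hessian form is $u^TAu+|u-v|^2$. Condition (A1) follows. So does (A2), since the diagonal entries are at least $1$, and $x_i-z_i\to0$ whenever the new potential tends to zero.

The new gradient has norm comparable to $|\nabla U(x)|+|x-z|$. It vanishes only if $z=x$ and $\nabla U(x)=0$, and a direction $u$ of negative curvature for $U$ gives such a direction $(u,u)$. So (A3) is inherited.

The pass through the $z_i$ has linearisation $Y(u,v)=(u,2u-v)$. Let $X$ be the linearisation of the pass through $x_1,\dots,x_d$. Then $\Gamma=Y'Y$, where $Y'=X^{-1}YX$. Both $Y$ and $Y'$ fix tangent vectors. Also $Y=-I$ on $\mathcal E=\{0\}\times\mathbf R^d$, and $Y'=-I$ on $X^{-1}\mathcal E$.

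These two subspaces are complementary. Indeed, suppose $X(0,v)\in\mathcal E$. Each $u_i$ starts at zero, is updated once, and ends at zero. Its update therefore reads $0=2v_i/(A_{ii}+1)$, so $v=0$.

Hence any smooth tangent field $a$ can be written smoothly as $b-b'$, with $b\in\mathcal E$ and $b'\in X^{-1}\mathcal E$. Then

$$\Gamma b=-Y'(a+b')=-a+b'=b-2a,$$

so $a=(\Gamma-I)(-b/2)$. ■

**Proof of Corollary 6.** By Proposition 1 and Theorems 3 and 5(a), only the upper bound for $G$ remains. Suppose $|f|\le1$ and $\|f\|^2-\|Gf\|^2=o(\epsilon^2)$. By (5), $\|f-R_if\|\le2\|f-E_if\|=o(\epsilon)$. Hence

$$\|f-S_w^\mu f\|\le\epsilon^{-1}\|f-S_wf\|\to0$$

for each scan in Theorem 5(a), so (9) holds. Now repeat the proof of Theorem 3, with $G$ in place of $K$ and $\lambda\epsilon^2$ in place of $\lambda$. ■

**Proof of Theorem 7.** We construct functions which the antithetic sweeps nearly conserve. By Proposition 2, for $m$ near $m_0$ the range of $\Gamma_w(m)-I$ is a smooth complement of $T_mM$. The inverse function theorem gives a smooth retraction $\operatorname{pr}_w$ of a neighbourhood of $m_0$ onto $M$, whose fibres lie along these complements.

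Take a smooth, non-constant $\phi:M\to[0,1]$ with small support near $m_0$. Take a cutoff $0\le\sigma\le1$ on $\mathbf R^d$, also with small support, equal to $1$ near the support of $\phi$. Put $F_w=\sigma\cdot(\phi\circ\operatorname{pr}_w)$. On $M$ we have $F_w=\phi$ and $dF_w\circ\Gamma_w=dF_w$.

For any smooth $F$ supported close to $m_0$, (4) gives

$$|R_iF-F\circ\tau_i|\le C(s+\epsilon)^4/\epsilon^2$$

near $m_0$. Elsewhere both terms vanish, since a reflection can land close to $m_0$ only from close to $m_0$. So $\|R_iF-F\circ\tau_i\|\le C\epsilon^2$ by (2).

Iterating, $S_wF_w$ is within $C\epsilon^2$ in norm of $F_w\circ\tau_{i_d}\circ\cdots\circ\tau_{i_1}$. This function agrees with $F_w$ to first order on $M$, so the two differ by $O(s^2)$. Thus

$$\|S_wF_w-F_w\|\le C\epsilon^2.\tag{18}$$

Next we compare different scans. Let $F$ be a fixed one of the functions $F_w$. With $B$ as before, the functions $\partial_iU$, $i\in B$, are local defining functions for $M$. Since $F-F_w$ vanishes on $M$, Hadamard's lemma gives $F-F_w=\sum_{i\in B}t_i\,\partial_iU$ with $t_i\in C_c^\infty$. The function

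$$t_i\,\partial_iU+\epsilon^2(t_i\,\partial_iV-\partial_it_i)=-\epsilon^2\,\partial_i(t_i\pi)/\pi$$

is annihilated by $E_i$, and has norm $O(\epsilon)$ by (2). Therefore, for every $h$,

$$|\langle h,F-F_w\rangle|\le C\epsilon\sum_i\|h-E_ih\|+C\epsilon^2\|h\|.\tag{19}$$

Start from the density $h_0=1+F-\pi(F)$, and consider a deterministic schedule whose $j$th block is $S_{w_j}^{k_j}G$. Let $h_j'$ and $h_j$ be the densities just before and just after the $j$th Gibbs sweep. Put $\delta_j=(\|h_j'\|^2-\|h_j\|^2)^{1/2}$ for $j\ge1$, so that $\sum_{j\ge1}\delta_j^2\le4$, and put $\delta_0=\epsilon$. By (5) and (6), $\|h_j-E_ih_j\|\le C\delta_j$ for all $j\ge0$.

By (18), and by (8) applied to $F_{w_j}$,

$$|\langle h_j-h_{j-1},F_{w_j}\rangle|\le Ck_j\epsilon^2+C\epsilon\delta_j.$$

By (19), replacing $F_{w_j}$ by $F$ adds at most $C\epsilon(\delta_{j-1}+\delta_j)+C\epsilon^2$. Summing over $j$ and using Cauchy–Schwarz, a schedule $P$ of length $n$ satisfies

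$$|\nu PF-\nu F|\le C(\epsilon^2n+\epsilon\sqrt n).$$

This bound is concave in $n$, so it extends to random schedules. Now apply (7). ■

**Proof of Corollary 8.** Locally $A=\beta\beta^T$ with $\beta$ smooth, and all $\beta_i\ne0$ by (A2). Put $\tilde a_i=\beta_ia_i$. The tangent space is $\{\sum_i\tilde a_i=0\}$. For the order $(1,\dots,d)$,

$$(Na)_i/\beta_i=\sum_{j<i}\tilde a_j-\sum_{j>i}\tilde a_j.$$

A tangent vector lies in $\ker\omega_w$ exactly when $Na$ is a multiple of $\beta$. This means that $\tilde a_{i+1}=-\tilde a_i$ for all $i<d$.

If $d$ is odd, such an alternating vector has sum zero only if it vanishes. The same applies to every order, so every $\omega_w$ is non-degenerate.

If $d$ is even, the kernel is spanned by $\tilde a=(1,-1,\dots,1,-1)$. Varying the order produces every vector of signs with sum zero, and these span $\{\sum_i\tilde a_i=0\}$. The corresponding fields $a$ are smooth, so $\mathcal W$ is spanning by Proposition 2. ■

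**Proof of Corollary 9.** Part (a) follows from Proposition 2. Part (b) holds because a non-zero skew form on a plane is non-degenerate.

For (c), let $A=J^TJ$. The form $\omega_w$ on $\ker J$ is non-degenerate whenever

$$\det\begin{pmatrix}N_w&J^T\\J&0\end{pmatrix}\ne0,$$

and the converse holds when $J$ has rank $q$. This determinant is a polynomial in the entries of $J$. Take $J$ with rows $e_1+\dots+e_{r+1},\ e_{r+2},\dots,e_d$. Then $\omega_w$ is the form computed in the proof of Corollary 8 for $r+1$ coordinates. It is non-degenerate since $r+1$ is odd. So each of the $d!$ polynomials is non-zero, and vanishes only on a null set. ■
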